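# How much variance does conditioning remove in expanded ensemble simulations? A factor of two per external parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanded ensemble simulations treat an external parameter as a coordinate of the system. Athènes and Terrier showed that integrating this coordinate out of the estimator, an operation called conditioning, improves on every member of a large class of reweighting estimators. We determine the gain over the *best* member of that class, for independent samples and for linear or harmonic coupling. The relative efficiency of the best member, measured by its effective sample size, obeys an exact sum rule. With $d$ external parameters, its mean is $2^{-d}$ plus a nonnegative boundary term, for every system and every biasing potential. The boundary term vanishes for large, well-covered systems, even across phase transitions. For one uniformly sampled parameter, the geometric mean of the gain is at most $e$, and this constant is sharp. We also show that every biasing potential is exactly optimal for an explicit criterion, and that the Gaussian model is asymptotically the least favorable system for the conditioned estimator.

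## I. Introduction

Thermodynamic properties are usually needed over a range of temperatures, fields or restraint positions. The expanded ensemble method [1,2] covers such a range in one simulation. It samples the external parameter $\lambda$ together with the configuration, under a biasing potential chosen to flatten the histogram of $\lambda$. The same construction underlies extended adaptive biasing force methods [3,4].

The data can be analyzed in several ways. Binning keeps the states sampled at the target value of $\lambda$, and standard reweighting transfers all the states to that value. Adiabatic reweighting (AR) [3] weights each configuration by the conditional probability of the target value. It is known in statistics as a Rao–Blackwellized estimator [5,6].

Athènes and Terrier [7] placed the first two methods in a class of *generic* estimators indexed by a kernel $K_{\lambda\zeta}$. They proved that conditioning maps the whole class onto AR and lowers the asymptotic variance. On a Gaussian model they measured gains above $10^4$. They also cautioned that the quadrature may not repay its cost when $\lambda$ has more than two or three components.

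Related comparisons are known in multiple importance sampling, where the AR weight corresponds to the balance heuristic [8–11]. They show that mixture weights are better, or never much worse, than the alternatives, so they bound the gain from below. The best kernel is also essentially known: its empirical version is the importance tempering estimator of Gramacy, Samworth and King [12]. To our knowledge, it has not been asked how much conditioning still gains once that kernel is used.

We find that the answer, on average over $\lambda$, does not depend on the system. The reason is that the product of two Boltzmann factors is the square of a third one, taken at the midpoint parameter. As in the asymptotic comparisons of Ref. [7], the sampled states are assumed independent. We make no claim for correlated samples, for which conditioning need not reduce the variance at all [13].

Section II defines the estimators and identifies the best kernel. Section III proves the sum rule, removes its boundary term for large systems, and bounds the dispersion of the gain. Section IV treats the optimality of biasing potentials. Section V compares arbitrary systems with the Gaussian model and examines rare events. Two proofs are given in the appendices.

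## II. Reweighting estimators in expanded ensemble

### A. Preliminary definitions

The external parameter ranges over a convex body $C\subset\mathbb R^d$ of volume $|C|$. Brackets $\langle\cdot\rangle$ denote the uniform mean over $\lambda\in C$. Given a dimensionless potential $\mathcal U(\lambda,q)$, the free energy and the canonical density are

$$
\mathcal A(\lambda)=-\ln\int e^{-\mathcal U(\lambda,q)}dq,\qquad \pi_\lambda(q)=e^{\mathcal A(\lambda)-\mathcal U(\lambda,q)} .
$$

Expectations under $\pi_\lambda$ are written $\mathbb E_\lambda$. The configuration space may be continuous or discrete.

A simulation on a finite set $\Lambda\subset C$ with biasing potential $a$ draws a label $\zeta$ with probability $\gamma(\zeta)\propto e^{a(\zeta)-\mathcal A(\zeta)}$, and a configuration $q$ with density $\pi_\zeta$. We call $\gamma$ the *histogram* and allow it to be any probability measure on $C$. The uniform measure on $C$ idealizes the choice $a=\mathcal A$ on a fine grid. The marginal density of $q$ is

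$$
\mathrm p(q)=\int\pi_\zeta(q)\,\gamma(d\zeta).
$$

For a target $\lambda$, the generic estimators of Ref. [7] use the weight

$$
K_{\lambda\zeta}\,e^{\mathcal U(\zeta,q)-\mathcal U(\lambda,q)-a(\zeta)},\qquad \sum_\zeta K_{\lambda\zeta}=1 .
$$

This weight makes sense for every $\lambda\in C$, and its mean is $e^{-\mathcal A(\lambda)}$ times a constant independent of $\lambda$. Dividing by the mean and setting $k=K/\gamma$, we obtain the normalized weight and its conditioned version, which is the AR weight:

$$
g=k(\zeta)\frac{\pi_\lambda(q)}{\pi_\zeta(q)},\qquad \int k\,d\gamma=1,\qquad \mathbb E[g\,|\,q]=\frac{\pi_\lambda(q)}{\mathrm p(q)} .
$$

Let $h(q)\ge0$ satisfy $0<\mathbb E_\lambda h<\infty$ on $C$. The second moments $\mathbb E[g^2h]$ before and after conditioning are

$$
V^h_k(\lambda)=\int k(\zeta)^2\,v^h(\lambda,\zeta)\,\gamma(d\zeta),\qquad V^h_\Pi(\lambda)=\int\frac{h\,\pi_\lambda^2}{\mathrm p}\,dq, \tag{1}
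$$

where $v^h(\lambda,\zeta)=\int h\pi_\lambda^2/\pi_\zeta\,dq$. Jensen's inequality gives $V^h_\Pi\le V_k^h$, the variance reduction of Ref. [7].

We omit the superscript when $h=1$. The resulting quantity $V$ has three uses.

- A sample of $M$ states has effective size $M/V$.
- The free energy, estimated by minus the logarithm of the mean weight, has asymptotic variance $V-1$. (Reference [7] further shifts the whole profile by an estimated constant.)
- The ratio estimator of $\mathbb E_\lambda\mathcal O$ has asymptotic variance $\mathbb E[g^2(\mathcal O-\mathbb E_\lambda\mathcal O)^2]$. If $\pi_\lambda$ has no atoms, $V$ is the maximum of this variance over observables with $|\mathcal O-\mathbb E_\lambda \mathcal O|\le1$.

The choice $h=\mathcal O^2$ describes the numerator of the ratio estimator.

### B. Coupling protocols

Both protocols of Ref. [7] have the form

$$
\mathcal U(\lambda,q)=\mathcal U_0(q)-\lambda\cdot X(q)+c(\lambda),
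$$

which we assume from now on. With linear coupling, $X=\mathcal U_0-\mathcal U_1$ and $c=0$. With harmonic coupling to a reaction coordinate $\xi$, we have $X=\beta\kappa\xi$ and $c=\beta\kappa|\lambda|^2/2$, the terms depending on $q$ alone being absorbed in $\mathcal U_0$.

The function $\psi=c-\mathcal A$ is convex on $\mathbb R^d$, and its Hessian is the covariance matrix of $X$. We assume that $\psi$ is finite in a neighborhood of $C$, and we set $\pi_\eta=0$ where $\psi(\eta)=\infty$.

Call $2\lambda-\zeta$ the *mirror image* of $\zeta$. Since $\pi_\lambda=e^{\lambda\cdot X-\mathcal U_0-\psi(\lambda)}$,

$$
\pi_\zeta\,\pi_{2\lambda-\zeta}=\frac{\pi_\lambda^2}{\chi(\lambda,\zeta)},\qquad \chi(\lambda,\zeta)=e^{\psi(\zeta)+\psi(2\lambda-\zeta)-2\psi(\lambda)} . \tag{2}
$$

In particular $v^1=\chi$, the familiar formula for the chi-square divergence in an exponential family [14]. More generally, $v^h=\chi\,\mathbb E_{2\lambda-\zeta}h$ whenever $\chi$ is finite.

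### C. The best generic estimator

By the Cauchy–Schwarz inequality, the best kernel supported on a set $W$ is $k\propto\mathbf 1_W/v^h$. We use two supports: all of $C$, and the centered window

$$
W_\lambda=\{\zeta\in C:\ 2\lambda-\zeta\in C\}.
$$

The corresponding minima of Eq. (1) are given by

$$
\frac1{V^h_\star(\lambda)}=\int_C\frac{\gamma(d\zeta)}{v^h(\lambda,\zeta)},\qquad \frac1{V^h_\circ(\lambda)}=\int_{W_\lambda}\frac{\gamma(d\zeta)}{v^h(\lambda,\zeta)} . \tag{3}
$$

For linear coupling and $h=1$, the best kernel is $K_{\lambda\zeta}\propto e^{a(\zeta)+\mathcal A(2\lambda-\zeta)}$. The centered kernel is thus the part of it that can be built from the free energy on $C$.

We define the *efficiencies* relative to AR by

$$
r_h=V_\Pi^h/V_\star^h,\qquad r_h^\circ=V_\Pi^h/V_\circ^h ,
$$

with the value $0$ when the denominator is infinite. They satisfy $0\le r^\circ_h\le r_h\le1$. The *gain* of conditioning is $1/r_h$. The difference $r_h-r_h^\circ$ is a boundary term, due to labels whose mirror image leaves $C$.

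## III. Conditioning and the size of the variance reduction

### A. The sum rule

**Theorem 1.** *For every system, every histogram $\gamma$ and every function $h$ as above,*

$$
\langle r^\circ_h\rangle=2^{-d}. \tag{4}
$$

*Hence $\langle r_h\rangle\ge2^{-d}$: the harmonic mean of the gain over the best generic estimator is at most $2^d$.*

*Proof.* Let $k^\circ_\lambda=V_\circ^h\mathbf 1_{W_\lambda}/v^h$ be the best centered kernel. Targets with $\gamma(W_\lambda)=0$ have $r_h^\circ=0$ and contribute nothing below. For $\zeta\in W_\lambda$ and $\eta=2\lambda-\zeta$, Eq. (2) gives

$$
r_h^\circ(\lambda)\,k_\lambda^\circ(\zeta)=\frac{V_\Pi^h(\lambda)}{\chi(\lambda,\zeta)\,\mathbb E_\eta h}=\frac1{\mathbb E_\eta h}\int\frac{h\,\pi_\eta\,\pi_\zeta}{\mathrm p}\,dq. \tag{5}
$$

Multiply by $\varphi(\eta)$, where $\varphi$ is bounded and measurable, and integrate against $d\lambda\,\gamma(d\zeta)$. At fixed $\zeta$, the target ranges over $(C+\zeta)/2\subset C$. Its mirror point $\eta$ therefore ranges over $C$, with $d\lambda=2^{-d}d\eta$.

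At fixed $\eta$, integration over $\zeta$ turns $\pi_\zeta$ into $\mathrm p$, so the right-hand side of Eq. (5) integrates to one. We obtain

$$
\int_C r_h^\circ(\lambda)\left[\int\varphi(2\lambda-\zeta)\,k^\circ_\lambda(\zeta)\,\gamma(d\zeta)\right]d\lambda=2^{-d}\int_C\varphi(\eta)\,d\eta. \tag{6}
$$

The choice $\varphi=1$ proves the theorem. ∎

For $h=1$ and a flat histogram, Eq. (5) has a probabilistic meaning. Draw $q$ from $\mathrm p$, and then draw two labels $\zeta,\zeta'$ independently from their conditional law given $q$. The efficiency $r^\circ$ is proportional to the distribution of the midpoint $(\zeta+\zeta')/2$.

This gives the corresponding bound when the targets are the simulated values themselves, as in Ref. [7]. Let $\Lambda=C\cap\mathbb L$ for a lattice $\mathbb L$, and let $a=\mathcal A$. For $\lambda,\zeta\in\Lambda$, the mirror image belongs to $C$ exactly when it belongs to $\Lambda$. By Eq. (5), $\gamma(\lambda)r^\circ(\lambda)$ is then the probability that $\zeta+\zeta'=2\lambda$. Summing over $\lambda$ yields

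$$
\sum_{\lambda\in\Lambda}\gamma(\lambda)\,r^\circ(\lambda)=\mathbb P\big(\zeta\equiv\zeta' \bmod 2\mathbb L\big)\ge2^{-d}. \tag{7}
$$

The inequality holds because, given $q$, the two labels are independent and identically distributed among $2^d$ parity classes.

### B. Large systems

The boundary term is not always small. If $\Lambda$ is a single point, for example, conditioning changes nothing. We now show that the term disappears for large systems whose parameter range is well covered.

**Theorem 2.** *Consider a sequence of systems and histograms indexed by a size $N$. Assume that*

*(i) $\psi_N/N$ converges in the interior of $C$ to a finite, strictly convex function;*

*(ii) $N^{-1}\ln\gamma_N(B)\to0$ for every ball $B\subset C$.*

*Then, for every measurable $E\subset C$,*

$$
\int_E r(\lambda)\,d\lambda\longrightarrow2^{-d}|E| .
$$

*The same limit holds for the ratio $(V_\Pi-1)/(V_\star-1)$ of the free energy variances.*

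The limit in (i) need not be differentiable, so first-order transitions and critical points are allowed. Condition (ii) holds for a flat histogram on a grid whose mesh tends to zero at any rate.

*Proof.* Fix an interior point $\lambda$ and a closed ball $B(\lambda,\delta)$ in the interior of $C$. The function $t\mapsto\ln\chi_N(\lambda,\lambda+t)$ is even, convex and zero at the origin, so it is nondecreasing along rays. Convex functions that converge pointwise converge locally uniformly. By (i), there are therefore $b>0$ and $0<\delta'<\delta$ such that, for large $N$,

$$
\ln\chi_N\ge2bN\ \text{ for }|t|\ge\delta,\qquad \ln\chi_N\le bN\ \text{ for }|t|\le\delta' .
$$

The labels outside $B(\lambda,\delta)$ contribute at most a fraction $e^{-bN}/\gamma_N(B(\lambda,\delta'))$ of either integral in Eq. (3). This fraction tends to zero by (ii).

Since $B(\lambda,\delta)\subset W_\lambda$, we get $r(\lambda)-r^\circ(\lambda)\to0$. Since $\delta$ is arbitrarily small, the bracket in Eq. (6) tends to $\varphi(\lambda)$ when $\varphi$ is continuous. Dominated convergence gives $\int r\varphi\to2^{-d}\int\varphi$. As $0\le r\le1$, this extends to all integrable $\varphi$.

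Finally, $1\le V_\Pi\le V_\star$ implies that the ratio of variances differs from $r$ by at most $1/V_\star$. We have $1/V_\star\le\gamma_N(B(\lambda,\delta))+o(1)$ at each interior point, and the mean of the first term over $\lambda$ is $O(\delta^d)$. Hence $\langle1/V_\star\rangle\to0$. ∎

### C. Dispersion of the gain along one parameter

A mean efficiency of $1/2$ would still allow conditioning to gain nothing on half of the range and an arbitrarily large factor on the other half. With a flat histogram this cannot happen. The efficiency is never more dispersed than a uniform random variable.

**Theorem 3.** *Let $d=1$ and let $\gamma$ be uniform on $C$. For every system and every continuous convex function $\Phi$ on $[0,1]$,*

$$
\Phi(\tfrac12)\le\langle\Phi(r^\circ)\rangle\le\int_0^1\Phi(u)\,du. \tag{8}
$$

*In particular,*

$$
2\le\exp\big\langle\ln(1/r^\circ)\big\rangle\le e. \tag{9}
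$$

*The gain $1/r$ has geometric mean at most $e$, and it exceeds a value $G$ on at most a fraction $2/G$ of $C$. The bounds (8) and (9) are sharp, as is the constant $e$ for $1/r$.*

*Proof.* Rescale so that $C=[0,1]$. Given $q$, the label has density

$$
w_q(\zeta)=\pi_\zeta(q)/\mathrm p(q)\propto e^{\zeta X(q)-\psi(\zeta)},
$$

which is log-concave. By Eq. (5), $2r^\circ$ is the density of the midpoint of two labels drawn independently from $w_q$, averaged over $q$.

Lemma A.1 of Appendix A shows that, given $q$, this midpoint falls in a set $A$ with probability at least $(\int_Aw_q)^2$. Jensen's inequality and the flatness of the histogram then give

$$
2\int_A r^\circ\,d\lambda\ \ge\int\mathrm p(q)\Big(\int_Aw_q\Big)^2dq\ \ge\ |A|^2. \tag{10}
$$

Apply this to $A=\{r^\circ<s\}$ with $s\in[0,1]$:

$$
\langle(s-r^\circ)_+\rangle\le s|A|-\tfrac12|A|^2\le\tfrac12s^2=\int_0^1(s-u)_+\,du .
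$$

For affine $\Phi$, Eq. (8) is an equality by Theorem 1. Every continuous convex $\Phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(s-u)_+$. This proves the upper bound in Eq. (8). The lower bound is Jensen's inequality.

Taking $\Phi(u)=-\ln(\epsilon+u)$ and letting $\epsilon\to0$ gives Eq. (9). Taking $A=\{r^\circ\le1/G\}$ in Eq. (10) gives $|A|\le2/G$. Both upper bounds pass to $1/r$ because $r\ge r^\circ$.

The lower bounds are approached by the Gaussian model of Sec. V A. For the upper bounds, consider $n$ phases $q\in\{1,\dots,n\}$ with

$$
X(q)=Nq,\qquad \mathcal U_0(q)=Nq(q-1)/(2n).
$$

As $N\to\infty$, phase $j$ dominates on the cell $((j-1)/n,\,j/n)$, and $\mathrm p(j)\to1/n$. Thus $V_\Pi\to n$ inside each cell.

Let $\lambda$ lie in a cell with $1<j<n$. For almost every $\zeta$, the quantity $1/\chi(\lambda,\zeta)$ tends to one if $\zeta$ and its mirror image both lie in that cell, and to zero otherwise. Hence $r$ and $r^\circ$ both tend to $2n$ times the distance from $\lambda$ to the nearest transition. This limit is uniformly distributed on $[0,1]$. Letting $n\to\infty$ makes the two end cells negligible. ∎

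The example also shows why these results concern averages. The gain diverges at a first-order transition, and its arithmetic mean has no universal bound.

## IV. Optimality of biasing potentials

Reference [7] leaves open the joint optimization of the biasing potential and the estimator. The design of one sampling density for a family of integrals has been studied in general settings [15–17]. For the present couplings, Eq. (2) shows that every biasing potential solves such a design problem exactly, and identifies the problem.

For any probability density $\varrho$ on configuration space, let

$$
V_\varrho(\lambda)=\int\frac{\pi_\lambda^2}{\varrho}\,dq .
$$

This includes multicanonical densities and AR with any other biasing potential. Generic estimators need no separate treatment, since conditioning improves them.

Let $\Omega$ be the measure on $C$ obtained by placing the mass $\gamma(d\zeta)\gamma(d\zeta')/\chi(\lambda,\zeta)$ at the midpoint $\lambda=(\zeta+\zeta')/2$.

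**Theorem 4.** *For every histogram $\gamma$ and every density $\varrho$,*

$$
\int V_\varrho\,d\Omega=\int\frac{\mathrm p^2}{\varrho}\,dq\ \ge1, \tag{11}
$$

*with equality if and only if $\varrho=\mathrm p$. In particular, no other sampling density does at least as well as AR at every $\lambda\in C$. For the uniform histogram,*

$$
\Big\langle \frac{V_\varrho}{V_\circ}\Big\rangle=2^{-d}\int\frac{\mathrm p^2}{\varrho}\,dq. \tag{12}
$$

*Proof.* Expanding the square and using Eq. (2) gives

$$
\mathrm p(q)^2=\iint\pi_\zeta(q)\,\pi_{\zeta'}(q)\,\gamma(d\zeta)\gamma(d\zeta')=\int\pi_\lambda(q)^2\,\Omega(d\lambda).
$$

Divide by $\varrho$ and integrate over $q$. The inequality and its equality case follow from Cauchy–Schwarz.

If $V_\varrho\le V_\Pi$ on $C$, the left-hand side of Eq. (11) is at most one, so $\varrho=\mathrm p$. For uniform $\gamma$, the change of variables $\zeta'=2\lambda-\zeta$ gives $\Omega(d\lambda)=2^d\,d\lambda/(|C|V_\circ)$, which yields Eq. (12). ∎

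Thus, taking the best centered estimator under a flat histogram as the benchmark, conditioning gains $2^d$ in harmonic mean, and no change of sampling density gains more.

For linear coupling on a finite set, the weights are

$$
\Omega(\lambda)\propto e^{-2\mathcal A(\lambda)}\sum_{\zeta+\zeta'=2\lambda}e^{a(\zeta)}e^{a(\zeta')} .
$$

When weights $\Omega$ are prescribed, any solution $a$ of this autoconvolution equation is therefore an optimal biasing potential. A solution need not exist for arbitrary weights.

## V. Assessment on the Gaussian model

The test system of Ref. [7], written in dimension $d$, is

$$
\mathcal U(\lambda,q)=\omega\big(|q|^2-2\lambda\cdot q\big).
$$

The histogram is uniform on $C$ throughout this section.

### A. Free energy estimations

In this model $\chi=e^{2\omega|\lambda-\zeta|^2}$. Standard reweighting, for which $k=1$, therefore has a variance exponential in $\omega$. In contrast, at interior points and as $\omega\to\infty$,

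$$
V_\star\sim V_\circ\sim|C|\,(2\omega/\pi)^{d/2}.
$$

Since $\mathrm p\le1/|C|$, we also have, for every $\lambda$ and $\omega$,

$$
V_\Pi\ge|C|\int\pi_\lambda^2\,dq=|C|\,(\omega/2\pi)^{d/2}. \tag{13}
$$

Hence $\liminf r^\circ\ge2^{-d}$ at interior points. Theorems 1 and 2 then force $r^\circ$ and $r$ to converge to $2^{-d}$ in $L^1(C)$. Together with the tail bound of Theorem 3, this proves the sharpness of the lower bounds in Eqs. (8) and (9).

One might suspect that so simple a model flatters the conditioned estimator. To compare it with an arbitrary system, let

$$
\mathbf H=\langle\nabla^2\psi\rangle,\qquad V_{\mathrm G}=|C|\,\sqrt{\det(\mathbf H/4\pi)} ,
$$

and assume that $\mathbf H$ is positive definite. By Eq. (13) and a linear change of variables, a Gaussian system with the same $\mathbf H$ satisfies $V_\Pi\ge V_{\mathrm G}$ everywhere.

**Theorem 5.** *Let $\rho$ be the radius of the largest ball contained in $\mathbf H^{1/2}C$. For every system,*

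$$
\exp\langle\ln V_\Pi\rangle\le V_{\mathrm G}\,e^{c_d/\rho}, \tag{14}
$$

*where $c_d$ depends only on $d$. If $d=1$, the mean asymptotic variance of the free energy also satisfies*

$$
\langle V_\Pi-1\rangle\le|C|\sqrt{\mathbf H/12}=\sqrt{\pi/3}\;V_{\mathrm G}. \tag{15}
$$

The proof is given in Appendix B. Equation (14) says that the Gaussian model is the least favorable system in geometric mean as $\rho\to\infty$. Equation (15) says that, in arithmetic mean, no one-parameter system exceeds $V_{\mathrm G}$ by more than $2.4\%$. Analogous bounds by the mean Fisher information are known for Shannon's mutual information [18].

For linear coupling on $[0,1]$, we have $\mathbf H=\mathcal A'(0)-\mathcal A'(1)$. The mean forces at the two ends thus bound the error of the whole profile, whatever transitions lie in between.

### B. Estimation of rare-event probabilities

The gain above $10^4$ in Ref. [7] concerns the probability $\theta$ that $q\ge1$ at $\lambda=0$, with $C=[0,1]$. This example shows both the origin of that gain and a limit of Theorem 1.

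Set $L=\sqrt{2\omega}$, $x=Lq$, $z=L\zeta$ and $h=\mathbf 1_{\{x\ge L\}}$. Let $f$ be the standard normal density and $T$ its upper tail, so that $\theta=T(L)\sim f(L)/L$. Uniformly in $z\in[0,L]$,

$$
v^h(0,z)=e^{z^2}T(L+z)\sim\frac{\sqrt{2\pi}\,f(L)^2}{L+z}\,e^{(L-z)^2/2}.
$$

Equation (3) gives $V^h_\star\sim f(L)^2$. The density of $x$ is at most $1/(2L)$ for $x\ge L$, so

$$
V_\star^h\ge V_\Pi^h\ge2L\int_L^\infty f^2\,dx\sim f(L)^2 .
$$

Both numerators therefore have relative second moment $L^2(1+o(1))$. For the denominators, $V_\Pi(0)\le V_\star(0)=O(L)$. Consequently, if the numerator and the denominator each use their own best kernel, the generic ratio estimator has relative asymptotic variance $2\omega(1+o(1))$, the same as AR.

The outcome changes if the two averages share one kernel. The relative asymptotic variance is then

$$
\theta^{-2}\int k(z)^2\,e^{z^2}\,\mathbb E_{-z}\big[(h-\theta)^2\big]\,\gamma(dz).
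$$

The expectation is at least $T(L+z)/4+\theta^2/2$, and $\int k^2d\gamma\ge1$. For large $L$, the variance is thus at least a positive constant times

$$
\min_{0\le z\le L}\big[e^{(L-z)^2/2}+e^{z^2}\big]\ge e^{(6-4\sqrt2)\omega}.
$$

The exponential gain comes entirely from forcing one kernel to serve two averages. It does not contradict Theorem 1, in which $h$ is independent of the target, whereas the centering of an observable is not.

## VI. Summary and conclusion

For independent samples and linear or harmonic coupling, the variance reduction of Ref. [7] can be quantified without knowing the system.

(a) The best centered generic estimator has mean efficiency exactly $2^{-d}$ relative to AR, for every biasing potential. The unrestricted optimum does at least as well, and has the same mean efficiency in large, well-covered systems.

(b) With one parameter and a flat histogram, the geometric mean of the gain is at most $e$. The Gaussian model gives $2$, and a succession of first-order transitions gives $e$.

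(c) Every expanded ensemble is the unique optimal sampling density for an explicit weighting of the target values.

(d) In geometric mean, the Gaussian model is asymptotically the worst case for AR.

When only a few targets are needed, the factor $2^d$ is the benefit to weigh against a quadrature of $J^d$ terms per state, $J$ being the number of grid points per axis. We have not determined whether $\sqrt{\pi/3}$ in Eq. (15) can be replaced by one, nor the sharp analogue of Theorem 3 for $d\ge2$.

## Appendix A: Midpoints of log-concave variables

The following inequality is trivial when $A$ is an interval. We have not seen it stated for general sets. Its proof decomposes a square into increasing chains, a device familiar from Sperner-type theorems such as that of Erdős [19].

**Lemma A.1.** *Let $Y$ and $Y'$ be independent, with the same positive, continuous, log-concave density $w$ on a compact interval. For every Borel set $A$,*

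$$
\mathbb P\Big(\frac{Y+Y'}2\in A\Big)\ge\mathbb P(Y\in A)^2 .
$$

*Proof.* Let $F$ be the distribution function of $Y$. For $(u,u')\in[0,1]^2$, set

$$
y=F^{-1}(u),\qquad y'=F^{-1}(u'),\qquad m=\tfrac12(y+y'),\qquad \Theta(u,u')=F(m).
$$

The arithmetic–geometric mean inequality and log-concavity give

$$
(\partial_u+\partial_{u'})\Theta=\frac{w(m)}2\Big(\frac1{w(y)}+\frac1{w(y')}\Big)\ge\frac{w(m)}{\sqrt{w(y)w(y')}}\ge1 .
$$

Let $B$ be the complement of $A$ in the interval, and let $b=\mathbb P(Y\in B)=|F(B)|$. For $|s|<1$, the map $u\mapsto\Theta(u,u+s)$ is defined on an interval of length $1-|s|$ and has derivative at least one. The preimage of $F(B)$ under this map therefore has length at most $\min(b,1-|s|)$.

The pair $(F(Y),F(Y'))$ is uniform on the square, so

$$
\mathbb P\Big(\frac{Y+Y'}2\in B\Big)\le\int_{-1}^1\min(b,1-|s|)\,ds=1-(1-b)^2 .
$$

Taking complements proves the lemma. ∎

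## Appendix B: Proof of Theorem 5

### Geometric mean

A linear change of parameter leaves the second moments unchanged, so we may take $\mathbf H=I$. Theorem 1 and Jensen's inequality give

$$
\langle\ln V_\Pi\rangle\le\langle\ln V_\circ\rangle-d\ln2. \tag{B1}
$$

It remains to bound $\langle\ln V_\circ\rangle$. Extend $\nabla^2\psi$ by zero outside $C$. For $t=\tau u$ with $|u|=1$ and $\tau\ge0$, define

$$
D_t(\lambda)=\int_{\mathbb R}(\tau-|\sigma|)_+\;u^{T}\nabla^2\psi(\lambda+\sigma u)\,u\;d\sigma .
$$

This quantity is nondecreasing in $\tau$. By Taylor's formula, it equals $\ln\chi(\lambda,\lambda+t)$ when $\lambda\pm t\in C$. Integrating it over all $\lambda\in\mathbb R^d$ shows that $\langle D_t\rangle\le|t|^2$.

Let $\nu$ be the law with density $\pi^{-d/2}e^{-|t|^2}$. Set $Z(s)=\nu(|t|<s)$, and let $\nu_s$ be $\nu$ conditioned on $|t|<s$. A scaling argument gives $\int|t|^2d\nu_s=d/2-(s/2)(\ln Z)'(s)$. The entropy of $\nu_s$ is therefore

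$$
\frac d2\ln\pi+\frac d2-\epsilon(s),\qquad \epsilon(s)=-\ln Z(s)+\frac s2(\ln Z)'(s)\ge0 .
$$

Take $s=s(\lambda)$ to be the distance from $\lambda$ to the boundary of $C$. Equation (3) and Jensen's inequality under $\nu_s$ give

$$
\ln\frac{|C|}{V_\circ(\lambda)}\ge\ln\int_{|t|<s}e^{-D_t(\lambda)}dt\ge\frac d2\ln\pi+\frac d2-\epsilon(s)-\int D_t(\lambda)\,d\nu_s. \tag{B2}
$$

Under $\nu$, the radius and the direction are independent. Since $D_t$ is nondecreasing along rays, the last integral is at most $\int D_t\,d\nu$, whose mean over $\lambda$ is at most $d/2$.

By the coarea formula, the density of $s(\lambda)$ for uniform $\lambda$ is the surface area of an inner parallel body of $C$, divided by $|C|$. This area is at most that of $C$, which is at most $d|C|/\rho$. Integration by parts then yields

$$
\langle\epsilon(s)\rangle\le\frac d\rho\int_0^\infty\epsilon(s)\,ds=\frac{c_d}\rho,\qquad c_d=-\frac{3d}2\int_0^\infty\ln Z(s)\,ds<\infty .
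$$

Averaging Eq. (B2) and inserting the result in Eq. (B1) gives

$$
\langle\ln V_\Pi\rangle\le\ln|C|-\frac d2\ln(4\pi)+\frac{c_d}\rho,
$$

which is Eq. (14).

### Arithmetic mean

We follow the classical proof of Sz.-Nagy's inequality [20], keeping the boundary terms. Rescale so that $C=[0,1]$. Write $w=w_q$, $y=\max w$ and $I_q=\int w'^2/w$. For any $b>0$,

$$
\frac{w'^2}{4w}+b\,w(y-w)\ge\sqrt b\,|w'|\sqrt{y-w}.
$$

Set $\bar w=\tfrac12[w(0)+w(1)]$ and $x=y-\bar w$. Integrating from each end to a point where $w=y$, we obtain

$$
\frac{I_q}4+by-b\int w^2\ge\frac{2\sqrt b}3\Big[(y-w(0))^{3/2}+(y-w(1))^{3/2}\Big]\ge\frac{4\sqrt b}3\,x^{3/2}.
$$

Since $bx-\tfrac43\sqrt b\,x^{3/2}\le b^2/12$ for $x\ge0$, it follows that

$$
\int w^2\le\bar w+\frac{I_q}{4b}+\frac b{12}.
$$

Now average over $q$ with density $\mathrm p$. The left-hand side becomes $\langle V_\Pi\rangle$, and $\bar w$ has mean one. Since $w'/w=X-\psi'$, the mean of $I_q$ is $\mathbf H$. The choice $b=\sqrt{3\mathbf H}$ gives Eq. (15). ∎
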